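# Monte Carlo Minimization with Action-Dependent Switching Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

An expected loss with no closed form can be minimized by replacing it with an average along a Markov chain. Chen, Geisser and Geyer proved that these averages epiconverge almost surely when one chain serves for every action. We extend their theorem to ergodic chains that depend on the action and share their random numbers. Each chain selects one of finitely many moves, and small perturbations rarely change the selection. The moves are either free of the action, or are continuous Euclidean maps with subexponential expansion that yield a unique stationary law. Epiconvergence then holds for all nonnegative, suitably measurable, almost everywhere lower semicontinuous losses, provided no mass escapes. On a locally compact action space this proviso is also necessary. No contraction or monotonicity is assumed.

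We verify the proviso for Metropolis–Hastings samplers with an action-free proposal and a bounded initial density, under mixing and continuity conditions. If the action is $d$-dimensional and the log acceptance probability is uniformly Lipschitz in it, the mixing condition $\sum n^{d-1}\beta(n)<\infty$ suffices. A Metropolis sampler on the circle shows that this exponent is sharp.

## 1 Introduction

In many control problems the action changes the distribution that must be simulated. A dosage rule alters the long-run distribution of a patient's response, and a design variable may enter an unnormalized density that is sampled by the Metropolis algorithm. For each action $w$ one then has a Markov chain $X_1^w,X_2^w,\dots$ with its own stationary distribution $P_w$. The expected loss and its Monte Carlo approximation are

$$r(w)=\int L(w,x)\,P_w(dx),\qquad r_m(w)=\frac1m\sum_{i=1}^m L(w,X_i^w).\tag{1.1}$$

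The same random numbers are used for all $w$, so that $r_m$ is a fixed function that can be handed to an optimizer.

Theorem 1 of Chen, Geisser and Geyer, hereafter CGG, treats the case in which neither the chain nor $P_w$ depends on $w$. It shows that $r_m$ epiconverges to $r$ almost surely under weak semicontinuity conditions on a nonnegative loss. Related laws were proved by Artstein and Wets (1995) and Hess (1996) for independent samples, and by Korf and Wets (2001) and Choirat, Hess and Seri (2003) for stationary ones. Feinberg, Kasyanov and Royset (2022) let the measure and the integrand vary with $m$. In all of these the sampling measure is free of the action.

Action-dependent paths arise in sample-path optimization (Robinson, 1996) and in simulation-based estimation. The strong law of Duffie and Singleton (1993) uses continuity and a damping condition on the dynamics. Santos (2010) allows discontinuities, but needs a monotone system on a compact state space, and leaves nonmonotone systems open. A Metropolis update is in general neither continuous, contracting nor monotone. Once two nearby actions disagree about one proposal, their paths may stay apart for the rest of the run.

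Our approach does not require nearby paths to stay together. We place them all in a random tree that branches rarely, and prove a law of large numbers for all branches at once. Section 2 gives the resulting theorem, which contains Theorem 1 of CGG. Section 3 applies it to Metropolis–Hastings samplers and to threshold feedback. Section 4 finds the exact boundary between convergence and failure in one family of samplers. It shows that ergodicity alone no longer suffices, and that the mixing rate needed depends on the dimension of the action.

## 2 Monte Carlo Minimum Expected Loss for Switching Chains

Let $W$ be a separable metric space and $X$ a measurable space. Let $\xi_1,\xi_2,\dots$ be independent with law $\mu$ on a space $\Xi$, and independent of an initial state $X_0$. A *switching chain* is given by $X_0^w=X_0$ and

$$X_i^w=G_j(w,X_{i-1}^w,\xi_i),\qquad j=J(w,X_{i-1}^w,\xi_i)\in\{1,\dots,N\}.\tag{2.1}$$

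The moves $G_j$ and the switch $J$ are measurable in $(x,\xi)$. Write $K_w$ for the transition kernel, and put
$$S_m^wf=\frac1m\sum_{i=1}^m f(X_i^w).$$
We call the chains *ergodic* if each $K_w$ has an ergodic stationary distribution $P_w$, and $S_m^wf\to P_wf$ almost surely for each fixed $w$ and measurable $f\ge0$. Positive Harris recurrence is sufficient. A loss is a function $L:W\times X\to[0,\infty]$ that is measurable in $x$.

We work in either of two settings.

**Setting I.** The moves do not depend on the action. For every $w$ and $\epsilon>0$ there are a neighborhood $A$ of $w$ and a measurable $B\subset X\times\Xi$ such that $(P_w\times\mu)(B)<\epsilon$ and
$$J(u,x,\xi)=J(w,x,\xi)\qquad\text{for }u\in A,\ (x,\xi)\notin B.$$

In this setting:

- A *test function* is a bounded measurable function on $X$.
- A sequence of measurable sets $D_k$ *vanishes at* $w$ if $P_w(D_k)\to0$.
- A loss is *regular* if, for every $w$, $L(\cdot,x)$ is lower semicontinuous at $w$ for $P_w$-almost all $x$, and $\inf_{u\in A}L(u,\cdot)$ is measurable for the completion of $P_w$ whenever $A$ is open.

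**Setting II.** $X$ is a closed subset of $\mathbb R^q$, each $G_j(\cdot,\cdot,\xi)$ is continuous, and $P_w$ is the only stationary distribution of $K_w$. For every $(w,x)$ and $\epsilon>0$ there is a neighborhood of $(w,x)$ on which $J(\cdot,\cdot,\xi)$ is constant for all $\xi$ outside a set of probability less than $\epsilon$. Finally, let $\Lambda_n(w)$ be the maximum of $1$ and the Lipschitz constants of all the maps
$$G_{j_i}(w,\cdot,\xi_i)\circ\cdots\circ G_{j_1}(w,\cdot,\xi_1),\qquad i\le n,\quad 1\le j_1,\dots,j_i\le N.\tag{2.2}$$
We require $n^{-1}\log\Lambda_n(w)\to0$ in probability for each $w$. Nonexpansive moves, including translations, satisfy this requirement.

In this setting:

- A test function is a bounded continuous function on $X$.
- The only vanishing sequence considered is $D_k=\{|x|\ge k\}$.
- A loss is regular if, for every $w$, it is jointly lower semicontinuous at $(w,x)$ for $P_w$-almost all $x$.

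For bounded $f$, let $\bar P_w(f)$ be the infimum of the constants $c$ for which some neighborhood $A$ of $w$ satisfies
$$\limsup_{m\to\infty}\ \sup_{u\in A}S_m^uf\le c\quad\text{outside a null set.}$$
This functional is monotone, subadditive and positively homogeneous, and $\bar P_w(f+c)=\bar P_w(f)+c$. We say that *no mass escapes* if

$$\bar P_w(1_{D_k})\to0\quad\text{for every $w$ and every sequence $D_k$ vanishing at $w$.}\tag{2.3}$$

This holds automatically when the chain is free of the action. It also holds automatically in Setting II when $X$ is compact.

Epiconvergence, written $r_m\xrightarrow{e}r$, means that for all $w$

$$\sup_A\limsup_m\inf_{A}r_m\ \le\ r(w)\ \le\ \sup_A\liminf_m\inf_{A}r_m,\tag{2.4}$$

where $A$ runs over the neighborhoods of $w$. If it holds and $r_m(w_m)\le\inf r_m+o(1)$, every cluster point of $w_m$ minimizes $r$. For compact $W$ one also has $r_m(w_m)\to\min r$ (Attouch, 1984, Theorem 1.10; CGG, Theorem 2).

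**Theorem 1** *Suppose the chains (2.1) are ergodic and belong to Setting I or Setting II. If no mass escapes, then for every regular loss $r_m\xrightarrow{e}r$ almost surely. Conversely, if $W$ is locally compact and this conclusion holds for every bounded regular loss, then no mass escapes.*

**Proof.** Assume (2.3). In Steps 1–3 fix $w$ and write $K=K_w$. The kernel $K$ maps test functions to test functions. In Setting II this follows from dominated convergence, since the update is almost surely continuous at any given state.

*Step 1: an inequality for all branches of a tree.* Let $h$ be a test function with values in $[0,1]$, put $\phi=h-Kh$, and let $0<\theta<1$. For a measurable $B\subset X\times\Xi$ put $p(x)=\mu\{\xi:(x,\xi)\in B\}$.

Given a root $x_0$, a word $j_1,\dots,j_n$ determines a path $x_i=G_{j_i}(w,x_{i-1},\xi_i)$. Call the word a *branch* if $j_i=J(w,x_{i-1},\xi_i)$ whenever $(x_{i-1},\xi_i)\notin B$. Define
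$$Z_n=\sum_{\text{branches}}\exp\sum_{i=1}^n\Big\{\theta\big[h(x_i)-Kh(x_{i-1})\big]-\theta^2-3Np(x_{i-1})\Big\}.$$

A branch ending at $x$ always has the extension prescribed by $J$. For that extension the bracket has conditional mean zero and modulus at most one, so $\exp(\theta[\cdots])$ has conditional mean at most $1+\theta^2$. Other extensions exist only with probability $p(x)$, and each has $\exp(\theta[\cdots])\le e$. Since
$$1+\theta^2+3Np(x)\le \exp\{\theta^2+3Np(x)\},$$
$Z_n$ is a supermartingale with $Z_0=1$. Hence $Z_n\le e^{n\theta^2}$ with probability at least $1-e^{-n\theta^2}$. On that event, if $n\ge1/\theta$, every branch satisfies

$$\frac1n\sum_{i=0}^{n-1}\phi(x_i)\le3\theta+\frac{3N}{\theta}\cdot\frac1n\sum_{i=0}^{n-1}p(x_i).\tag{2.5}$$

Here we used that $\sum_{i<n}\phi(x_i)$ differs from the sum of the brackets by $h(x_0)-h(x_n)$.

*Step 2: $\bar P_w(h-Kh)\le0$ for every test function $h$.* By rescaling we may assume $0\le h\le1$.

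Consider Setting I. As $(P_w\times\mu)(B)\to0$, the sets $\{p>\theta^2\}$ vanish at $w$. By (2.3) we may therefore choose $A$ and $B$ as in Setting I with $\bar P_w(p)\le2\theta^2$. Every path $X^u$ with $u\in A$ is a branch rooted at $X_0$. So (2.5) and the Borel–Cantelli lemma give $\bar P_w(\phi)\le(3+6N)\theta$. Now let $\theta\to0$.

In Setting II the paths need not be branches, and we approximate them by branches over windows of fixed length. Choose $k$ so that $C=\{x\in X:|x|\le k\}$ satisfies $\bar P_w(1_{C^c})\le\theta^2$. Put $C'=\{x\in X:|x|\le k+1\}$.

For each $z\in C'$ there are a radius $\rho_z$, a neighborhood $A_z$ of $w$, and a set $E_z$ with $\mu(E_z)\le\theta^2$, such that $J(\cdot,\cdot,\xi)$ is constant on $A_z\times\{|y-z|<2\rho_z\}$ for $\xi\notin E_z$. Cover $C'$ by finitely many balls $\{|x-z|<\rho_z\}$, and let $z(x)$ be the center of the first one containing $x$. Put
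$$B=\{(x,\xi):x\notin C'\ \text{ or }\ \xi\in E_{z(x)}\}.$$
Then $p\le\theta^2$ on $C'$, and for some neighborhood $A$ of $w$ and some $0<\rho\le1$,

$$J(u,y,\xi)=J(w,x,\xi)\quad\text{if }u\in A,\ |y-x|\le\rho,\ (x,\xi)\notin B.\tag{2.6}$$

Decrease $\rho$ so that $|\phi(y)-\phi(x)|\le\theta$ whenever $y\in C$ and $|x-y|\le\rho$.

Put $\eta=\theta^2/(2q)$. The set $C$ has a net of mesh $\rho e^{-\eta n}/2$ with $O(e^{n\theta^2/2})$ points. Call a window of $n$ consecutive random inputs *good* if the following hold.

1. $\Lambda_n(w)\le e^{\eta n}$ for these inputs.
2. Inequality (2.5) holds for every branch rooted at a net point.
3. For every $u\in A$, replacing $w$ by $u$ changes each map (2.2) by at most $\rho/2$ on $C$.

Fix $n\ge1/\theta$ so large that the first two requirements hold with probability at least $1-\theta/2$. By continuity and compactness, we can then shrink $A$ so that the third holds with probability at least $1-\theta/2$. Suprema of continuous functions over separable sets are countable suprema, so these events are measurable.

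Suppose the window $\xi_{t+1},\dots,\xi_{t+n}$ is good. Let $u\in A$, put $y_i=X^u_{t+i}$, and suppose $y_0\in C$. Start at a net point $x_0$ nearest to $y_0$, and apply the word used by $y_0,\dots,y_n$, but with action $w$. Requirements 1 and 3 give $|x_i-y_i|\le\rho$ for all $i\le n$. By (2.6), this word is a branch rooted at $x_0$. Moreover
$$\phi(y_i)\le\phi(x_i)+\theta+2\cdot1_{C^c}(y_i),\qquad p(x_i)\le\theta^2+1_{C^c}(y_i).$$
Thus (2.5) yields
$$\frac1n\sum_{i<n}\phi(y_i)\le(4+3N)\theta+\Big(2+\frac{3N}\theta\Big)\frac1n\sum_{i<n}1_{C^c}(y_i).$$

Since $\phi\le1$, this inequality holds for every $t$ and every $u\in A$ once we add $1_{C^c}(X_t^u)$ and the indicator of a bad window to its right side. Average over $t\le m$. By the ergodic theorem for the inputs, bad windows have limiting frequency at most $\theta$. Therefore
$$\bar P_w(\phi)\le(5+3N)\theta+(3+3N/\theta)\theta^2 .$$
Again let $\theta\to0$.

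*Step 3: for every test function $f$,*

$$\bar P_w(f)\le P_wf.\tag{2.7}$$

We may assume $0\le f\le1$. Put $M_nf=n^{-1}\sum_{k<n}K^kf$. Then $f-M_nf=h-Kh$ with $h=n^{-1}\sum_{k<n}\sum_{l<k}K^lf$. By Step 2, $\bar P_w(f)\le\bar P_w(M_nf)$ for every $n$.

In Setting I, $M_nf\to P_wf$ in $L^1(P_w)$, so the sets $D_n=\{M_nf>P_wf+\epsilon\}$ vanish at $w$. Since $M_nf\le P_wf+\epsilon+1_{D_n}$, (2.7) follows from (2.3).

In Setting II, first let $f$ have compact support. Take any points $x_n$, and let $\sigma$ be a vague subsequential limit of $\sigma_n=n^{-1}\sum_{k<n}K^k(x_n,\cdot)$. For continuous $g\ge0$ with compact support, along that subsequence,
$$\sigma(Kg)\le\liminf\sigma_n(Kg)=\sigma(g).$$
So $\sigma K\le\sigma$, and equality holds because the total masses agree. By uniqueness, $\sigma=cP_w$ with $c\le1$. Hence $\limsup_n\sup_xM_nf(x)\le P_wf$, which gives (2.7). For general $f$, use (2.3) and $f\le f\chi_k+1_{D_k}$, where $0\le\chi_k\le1$ is continuous, has compact support, and equals one on $\{|x|\le k\}$.

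*Step 4: epiconvergence.* Fix $w$ and a rational $a<r(w)$. Let $A_k$ be the open ball of radius $1/k$ about $w$. In Settings I and II respectively, put
$$f_k(x)=k\wedge\inf_{u\in A_k}L(u,x),\qquad f_k(x)=k\wedge\inf_{u\in A_k,\ y\in X}\{L(u,y)+k|x-y|\}.$$
In Setting I, redefine $f_k$ to be zero on a $P_w$-null set so that it is measurable. In both settings $f_k$ is a test function, and $f_k\le L(u,\cdot)$ for $u\in A_k$. By regularity, $f_k\uparrow L(w,\cdot)$ $P_w$-almost everywhere. So $P_wf_k>a$ for some $k$.

Fix a countable base for $W$. Applying (2.7) to $-f_k$ gives a basic set $A\ni w$ with
$$\liminf_m\inf_Ar_m\ge a\quad\text{almost surely.}$$
Only countably many pairs $(A,a)$ occur. So the right inequality in (2.4) holds for all $w$ outside one null set.

For each basic $A$ choose a countable subset on which $r$ has the same infimum as on $A$. Almost surely $r_m\to r$ at all the chosen points. Then $\limsup_m\inf_Ar_m\le\inf_Ar$ for every basic $A$, which gives the left inequality in (2.4).

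*Step 5: the converse.* Let $D$ be measurable in Setting I, or closed in Setting II. The loss $L=1-1_D$ is regular. Its risk $r$ is an epilimit, hence lower semicontinuous. On a compact neighborhood $A$ of $w$, epiconvergence gives $\liminf_m\inf_Ar_m\ge\inf_Ar$. Shrinking $A$ yields $\bar P_w(1_D)\le P_w(D)$, and (2.3) follows. ∎

To recover Theorem 1 of CGG, take Setting I with $N=1$. No mass escapes, by ergodicity. Their upper semicontinuity hypothesis makes each $\inf_{u\in A}L(u,\cdot)$ a countable infimum off a null set, so their losses are regular. In this case (2.7) is just the ergodic theorem, and the representation (2.1) is not needed.

Step 4 adapts the countable-base argument of CGG. The use of $h-Kh$ to identify limiting frequencies goes back to Breiman (1960). Trees that serve many policies at once were used by Kearns, Mansour and Ng (2000), with a fixed horizon and independent replications. Here there is one run of unbounded length, and it is the rarity of branching that makes the tree manageable.

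## 3 Examples

### 3.1 Metropolis–Hastings Samplers

Let $X$ be a standard Borel space, and let $\xi=(\zeta,V)$ with $V$ uniform on $(0,1)$ and independent of $\zeta$. From $x$, propose $y=H(x,\zeta)$, where $H$ is free of the action. Write $Q(x,\cdot)$ for the law of $y$. Accept if $V\le\alpha_w(x,y)$, where $\alpha_w$ is the acceptance probability for the target $P_w$. This is (2.1) with $N=2$.

Call $u$ and $v$ *$\delta$-close at* $(x,y)$ if
$$e^{-\delta}\alpha_v(x,y)\le\alpha_u(x,y)\le e^\delta\alpha_v(x,y).$$
Define the nonincreasing mixing coefficients
$$\beta(n)=\sup_w\int\sup_D|K_w^n(x,D)-P_w(D)|\,P_w(dx).$$

**Theorem 2** *For these samplers, suppose the law of $X_0$ is at most $c_0P_w$ for all $w$ and some constant $c_0$. Suppose also that one of the following holds.*

1. *Each $K_w$ has norm less than one on the mean-zero subspace of $L^2(P_w)$. For each $w$ and $\delta>0$, all $u$ in some neighborhood of $w$ are $\delta$-close to $w$ at every $(x,y)$.*
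2. *$W\subset\mathbb R^d$, any $u,v$ are $\Gamma|u-v|$-close at every $(x,y)$ for a constant $\Gamma$, and $\sum_nn^{d-1}\beta(n)<\infty$.*
3. *$W\subset\mathbb R^d$, and any $u,v$ are $\Gamma(x,y)|u-v|$-close at $(x,y)$, where $\Gamma$ is finite and measurable with $\sup_w\iint\Gamma^b\,Q(x,dy)P_w(dx)<\infty$ for all $b>0$. Also $\beta(n)=O(n^{-d-\eta})$ for some $\eta>0$.*

*Then the chains are ergodic and belong to Setting I, and no mass escapes. Hence $r_m\xrightarrow{e}r$ almost surely for every regular loss.*

**Proof.** In each case the stationary chains are mixing, so ergodicity follows from the bound on the initial law. If $u$ and $w$ are $\delta$-close, then $|\alpha_u-\alpha_w|\le\delta$, and their decisions agree unless $|V-\alpha_w|\le\delta$. This gives Setting I, by dominated convergence in case 3.

Fix $0<\epsilon<1$. It remains to show that $\bar P_w(1_D)\le4\epsilon$ whenever $P_w(D)$ is small enough.

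*A comparison with one chain.* Let $\tau_m(v)$ be the probability that the stationary $K_v$ chain visits $D$ at least $\epsilon m$ times in steps $1,\dots,m$. Suppose all $u$ in a set $A$ are $\delta$-close to $v$ on a measurable set $T$ of pairs. We claim that, in outer probability,

$$\Pr\Big\{\sup_{u\in A}S_m^u1_D\ge2\epsilon\Big\}\le c_0e^{2\delta m}\Big[\tau_m(v)+e^{(2\delta-\epsilon)m}+m\,(P_v\otimes Q)(T^c)\Big].\tag{3.1}$$

Grow a tree from $X_0$. A node $x$ at depth $i-1$ has the child $y=H(x,\zeta_i)$ if $V_i\le e^\delta\alpha_v(x,y)$, and the child $x$ if $V_i>e^{-\delta}\alpha_v(x,y)$. Unless some node proposes a pair outside $T$, every path $X^u$ with $u\in A$ lies in this tree.

The mean offspring kernel is at most
$$e^\delta K_v+\delta I\le e^{2\delta}\tilde K,\qquad \tilde K=\frac{e^\delta K_v+\delta I}{e^\delta+\delta}.$$
By iteration, the expected number of tree paths of length $i$ in any measurable set of paths is at most $c_0e^{2\delta i}$ times the probability of that set for the $\tilde K$ chain started from $P_v$. Since $P_v$ is stationary for $\tilde K$, nodes proposing outside $T$ account for the last term of (3.1).

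The $\tilde K$ chain is the $K_v$ chain with extra holding steps, inserted independently with probability at most $\delta$. If it makes $2\epsilon m$ visits to $D$, then either the $K_v$ chain makes $\epsilon m$ visits or there are $\epsilon m$ extra steps. The latter has probability at most $e^{(e-1)\delta m-\epsilon m}$. This proves (3.1).

*Case 1.* Take $v=w$ and $T=X\times X$. Let $\kappa<1$ be the norm in the hypothesis. Choose $l$ with $\kappa^l\le\epsilon/16$, and suppose $P_w(D)^{1/2}\le\epsilon/16$. On $L^2(P_w)$, the operator $f\mapsto e^{1_D}K_w^lf$ has norm at most
$$1+(e-1)\{P_w(D)^{1/2}+\kappa^l\}\le e^{\epsilon/4}.$$
So, for the stationary chain, the exponential of the number of visits to $D$ at $n$ times spaced $l$ apart has mean at most $e^{\epsilon n/4}$. Splitting $1,\dots,m$ into $l$ residue classes and using Markov's inequality gives
$$\tau_m(w)\le2l\,e^{-3\epsilon m/(4l)}.$$
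With $\delta=\epsilon/(8l)$ and $A$ the corresponding neighborhood of $w$, the bound (3.1) is summable in $m$. Hence $\bar P_w(1_D)\le2\epsilon$.

*Cases 2 and 3.* With $A$ and $B$ as in Setting I, and $u\in A$,
$$|P_u(D)-P_w(D)|\le2c_0\beta(n)+\Pr(X_n^u\ne X_n^w)\le2c_0\beta(n)+nc_0(P_w\times\mu)(B).$$
So $u\mapsto P_u(D)$ is continuous. If $P_w(D)<\epsilon/8$, the same inequality therefore holds on a bounded neighborhood $A_0$ of $w$.

Fix an integer $s\ge4(d+1)/\epsilon$. For $m\ge2s$ put $n=\lceil m/(2s)\rceil$, so that $sn\le m\le2sn$. Divide the first $2sn$ steps of the stationary $K_v$ chain into $2s$ blocks of length $n$. Call a block heavy if it has more than $\epsilon n/4$ visits to $D$. Covariances of the visit indicators are bounded by the summable sequence $\beta$. By Chebyshev's inequality, a block is heavy with probability $O(1/n)$, uniformly in $v\in A_0$.

If there are $\epsilon m$ visits, at least $\epsilon s/2$ blocks are heavy, so at least $d+1$ blocks of one parity are heavy. We use the standard blocking bound: $s$ blocks separated by gaps of length $n$ have a joint law within $(s-1)\beta(n)$, in total variation, of the product of their laws (Yu, 1994). It gives

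$$\sup_{v\in A_0}\tau_m(v)=O\big(m^{-d-1}+\beta(\lceil m/(2s)\rceil)\big).\tag{3.2}$$

In case 2 put $\gamma_m=1+\Gamma$. In case 3 put $\gamma_m=m^a$, where $0<ad<\min(\eta,1)$. Cover $A_0$ by $O((m\gamma_m)^d)$ subsets of diameter at most $1/(m\gamma_m)$. Apply (3.1) to each subset, with $v$ a point of it, $\delta=1/m$ and $T=\{\Gamma\le\gamma_m\}$. The last term of (3.1) is zero in case 2, and decays faster than every power of $m$ in case 3.

By (3.2), the sum of these bounds is summable along $m=2^k$. In case 2 this uses Cauchy condensation. So, almost surely, $\sup_{u\in A_0}S^u_{2^k}1_D<2\epsilon$ for all large $k$. Visit counts increase with time, and hence $\bar P_w(1_D)\le4\epsilon$. ∎

Case 1 places no restriction on the dimension of $W$, and needs no modulus of continuity in the action. For a symmetric proposal and a target proportional to $g(x)e^{w\cdot t(x)}$, one may take $\Gamma(x,y)=|t(y)-t(x)|$ in case 3.

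### 3.2 Autoregressive Model With Threshold Feedback

Consider
$$y_{t+1}=ay_t+bv_t+e_{t+1},$$
where $|a|<1$ and the errors are independent $N(0,\sigma^2)$ with $\sigma>0$. The action $w=(w_1,w_2,w_3)$ sets the input to $v_t=w_1$ if $y_t\le w_3$, and to $v_t=w_2$ otherwise. When $a>0$ and $bw_2<bw_1$, the update is neither continuous nor monotone in $y_t$.

Take as state $(y,z)$, where $z=ay+bv$ is the conditional mean of the next response. The two moves are
$$G_j(w,(y,z),e)=\big(z+e,\ a(z+e)+bw_j\big),$$
and $J=1$ exactly when $z+e\le w_3$. The condition on $J$ in Setting II holds because $e$ has a density, and $\Lambda_n\le\sqrt2$. The chain $y_t$ has a transition density bounded below on compact sets, and satisfies a geometric drift condition for $1+|y|$. It is therefore positive Harris recurrent (Meyn and Tweedie, 1993).

On a bounded set of actions, $|z_t|\le Z_t$, where $Z_t=|a|Z_{t-1}+|e_t|+c$ and $c$ is free of the action. Also $|y_t|\le Z_{t-1}+|e_t|$. The averages of $Z_t$ and $|e_t|$ converge to finite constants, so $\bar P_w(1_{D_k})=O(1/k)$.

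Theorem 1 now gives epiconvergence for every nonnegative continuous loss. It also covers the zero-one loss $1\{|y-y^*|\ge\epsilon\}$ for a target $y^*$, since the stationary response has a density.

## 4 Illustration of the Mixing Threshold

Let $X=\mathbb R/\mathbb Z$ with Lebesgue measure $\lambda$, and let $W=[0,1]^d$. Let $g:X\to[1,\infty)$ be integrable. Let $t:X\to\mathbb R^d$ be bounded and measurable, with $1,t_1,\dots,t_d$ linearly independent in $L^1(\lambda)$. The target density is
$$\pi_w(x)\propto g(x)e^{w\cdot t(x)}.$$
Run the random walk Metropolis algorithm with proposal $y=x+\zeta$ and acceptance probability $\min\{1,\pi_w(y)/\pi_w(x)\}$. Both $\zeta$ and $X_0$ are uniform.

**Theorem 3** *These chains are ergodic and belong to Setting I. Almost sure epiconvergence holds for every regular loss if and only if*
$$\int g^{d+1}\,d\lambda<\infty.$$
*If the integral is infinite, then almost surely, for every $b$ and every nonempty open $A\subset W$,*

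$$\limsup_{m\to\infty}\ \sup_{u\in A}S_m^u1_{\{g>b\}}=1.\tag{4.1}$$

**Proof.** The letters $c,C$ denote positive constants that do not depend on the action, the state or the time. We have $cg\le\pi_w\le Cg$. Hence $\lambda\le c_0P_w$ for some $c_0$, and the acceptance rate from $x$ lies between $c/g(x)$ and $C/g(x)$. Any $u,v$ are $\Gamma|u-v|$-close with $\Gamma=2\sup|t|$, which gives Setting I.

The kernel $K_w$ is that of an independence sampler. Couple two copies by giving them the same proposed point and the same uniform variable, as in Corcoran and Tweedie (2002). The copy with the larger value of $\pi_w$ keeps that position until it accepts, and at that step the two copies meet. Therefore

$$\beta(n)\le C\int ge^{-cn/g}\,d\lambda\to0,\tag{4.2}$$

and the chains are ergodic. Summing (4.2) gives $\sum n^{d-1}\beta(n)\le C\int g^{d+1}d\lambda$. So sufficiency follows from case 2 of Theorem 2.

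Now suppose the integral is infinite. It is enough to prove (4.1). Indeed, for the loss $1\{g(x)\le b\}$ with $b$ large, (4.1) makes the last member of (2.4) zero, while $\inf r>0$. By separability we may fix $A$. Below, $n=2^k$ with $k$ large, and $A_n=A\cap n^{-1}\mathbb Z^d$. Thus $cn^d\le|A_n|\le Cn^d$.

*Step 1: there are many distinct paths.* The *record* of $u$ is its sequence of decisions in steps $1,\dots,n$. Let $N_n$ be the number of distinct records on $A_n$. We show that

$$\limsup_n\Pr(N_n<\epsilon n^d)\le C\epsilon\qquad\text{for all }\epsilon>0.\tag{4.3}$$

Choose a sublevel set $E_0$ of $g$ on which $1,t_1,\dots,t_d$ remain linearly independent. By equivalence of norms in finite dimensions,
$$\int_{E_0}|z\cdot(t(y)-t(x))|\,dy\ge c|z|\qquad\text{for all }x\in X,\ z\in\mathbb R^d.$$
Since $g$ is essentially unbounded, there is a set $E_1=\{b'\le g\le b''\}$ of positive measure such that $c\le\pi_u(y)/\pi_u(x)\le1$ for all $x\in E_1$, $y\in E_0$ and $u\in W$. For such pairs,
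$$|\alpha_u(x,y)-\alpha_v(x,y)|\ge c\,|(u-v)\cdot(t(y)-t(x))|.$$
So, from a common state in $E_1$, the actions $u$ and $v$ decide differently with probability at least $c_1|u-v|$, for some $c_1>0$.

Put $c_2=\frac12\inf_uP_u(E_1)>0$. Call $u$ *active* if $X^u$ visits $E_1$ at least $c_2n$ times before time $n$. By (4.2), the bound on the initial law, and Chebyshev's inequality, $u$ is active with probability tending to one, uniformly in $u$. Hence at least half of $A_n$ is active with probability tending to one.

The process
$$1\{u,v\text{ agree in steps }1,\dots,i\}\ \exp\Big\{c_1|u-v|\sum_{l<i}1_{E_1}(X_l^u)\Big\}$$
is a supermartingale, because $(1-p)e^p\le1$. So the probability that $u$ is active and shares its record with $v$ is at most $e^{-c_1c_2n|u-v|}$.

Let $I_n$ count the ordered pairs of active points of $A_n$ with equal records, including the diagonal. Summing over the lattice gives $EI_n\le Cn^d$. By the Cauchy–Schwarz inequality, $N_nI_n$ is at least the square of the number of active points. Markov's inequality now gives (4.3).

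*Step 2: these paths are spread out.* Put $b_k=\min\{1,\ n^{d+1}\lambda(g\ge2n)\}$. Divergence of the integral gives $\sum b_k=\infty$. By the Abel–Dini theorem, the numbers $a_k=b_k/(1+b_1+\dots+b_k)$ satisfy
$$\sum a_k=\infty,\qquad\sum a_k^2<\infty.$$
Choose $R_n\subset\{g\ge2n\}$ of measure $\rho_n=a_kn^{-d-1}$. For $n<i\le2n$ put
$$Y_i=\lambda\Big(\bigcup_{u\in A_n}(R_n-X_{i-1}^u)\Big).$$
This is the conditional probability that some action in $A_n$ proposes a point of $R_n$ at step $i$. We show that $\sum_iY_i=\infty$ almost surely.

Put $\psi_n(z)=\lambda(R_n\cap(R_n+z))$, so that $\int\psi_n\,d\lambda=\rho_n^2$. The difference $\Delta_l^{uv}=X_l^u-X_l^v$ changes only when the two decisions differ. If $u$ and $v$ have different records, then $\Delta^{uv}_{i-1}=\Delta^{uv}_{l-1}\pm\zeta_l$, where $l<i$ is the time of their last disagreement.

Choose one action for each record. Bonferroni's inequality gives $Y_i\ge N_n\rho_n-O_n$, where
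$$O_n=\sum_{u,v\in A_n}\ \sum_{l=1}^{2n}\big\{\psi_n(\Delta_{l-1}^{uv}+\zeta_l)+\psi_n(\Delta_{l-1}^{uv}-\zeta_l)\big\}.$$
Since $\zeta_l$ is uniform and independent of the past,
$$E(nO_n)=4n^2|A_n|^2\rho_n^2\le Ca_k^2.$$
So $\sum_knO_n<\infty$ almost surely, while
$$\sum_{n<i\le2n}Y_i\ge a_kN_nn^{-d}-nO_n.$$

Suppose $\sum_ka_kN_nn^{-d}$ were bounded on an event $F$ of positive probability. By (4.3), $\liminf E(1_FN_nn^{-d})>0$. Taking expectations over $F$ would then contradict $\sum a_k=\infty$. Hence $\sum_iY_i=\infty$ almost surely.

*Step 3: some path is trapped infinitely often.* Let $\mathcal F_i$ be the past up to step $i$. Let $H_i$ be the event that $g(X_i^u)\ge i$ for some rational $u\in A$.

Suppose an action in $A_n$ proposes a point of $R_n$ at step $i\in(n,2n]$. If its current state has $g\ge i$, then $H_i$ occurs whatever the decision. Otherwise the proposal increases $g$, and it is accepted whenever $V_i\le c$. So $\Pr(H_i\mid\mathcal F_{i-1})\ge cY_i$. By the conditional Borel–Cantelli lemma, $H_i$ occurs infinitely often almost surely.

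Fix an integer $M\ge2$. Let $F_i$ be the event that some rational $u\in A$ has $g(X_i^u)\ge i$ and rejects every proposal in steps $i+1,\dots,Mi$. On $H_i$, for large $i$,
$$\Pr(F_i\mid\mathcal F_i)\ge(1-C/i)^{Mi},$$
which is bounded away from zero. By Lévy's zero-one law, $\Pr(\bigcup_{j\ge l}F_j\mid\mathcal F_i)$ converges to the indicator of that union. The indicator is therefore one almost surely, for every $l$. So $F_i$ occurs infinitely often.

On $F_i$ with $i>b$, some $u\in A$ has $S^u_{Mi}1_{\{g>b\}}\ge1-1/M$. Letting $M\to\infty$ proves (4.1). ∎

For $g(x)=x^{-\gamma}$ on $(0,1]$, with $0<\gamma<1$, epiconvergence for all regular losses thus holds exactly when $\gamma<1/(d+1)$. At $\gamma=1/(d+1)$ it fails, although (4.2) gives $\beta(n)=O(n^{-d})$.

This has three consequences for Theorem 2. The exponent $d-1$ in case 2 cannot be lowered. One cannot take $\eta=0$ in case 3. Since $d$ is arbitrary, no fixed polynomial mixing rate can replace the spectral gap in case 1.

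## 5 Discussion

The theorem of CGG needs only ergodicity, because every action is evaluated on the same path. For switching chains in Settings I and II, the only additional requirement is that no mass escape. That requirement cannot be dropped. In Section 4 a $d$-dimensional action produces at least of the order of $m^d$ different paths of length $m$, in probability, and an optimizer may select one on which a rare trapping event has occurred. The mixing condition that prevents this has the form familiar from the rates of Baum and Katz (1965) in the law of large numbers, and from their extension to mixing sequences by Berbee (1987).

The results have limits. Necessity in Theorem 1 is proved only for locally compact action spaces. Theorem 2 requires an action-free proposal and a bound on the initial law. Its mixing exponent is sharp over the class of samplers considered, but it is not claimed to be necessary for each sampler. Setting II does not contain every monotone system covered by Santos (2010). We have not studied rates of convergence or limiting distributions for the minimizers.

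## References

Artstein, Z. and Wets, R. J.-B. (1995). Consistency of minimizers and the SLLN for stochastic programs. *J. Convex Anal.* 2, 1–17.

Attouch, H. (1984). *Variational Convergence for Functions and Operators.* Pitman.

Baum, L. E. and Katz, M. (1965). Convergence rates in the law of large numbers. *Trans. Amer. Math. Soc.* 120, 108–123.

Berbee, H. (1987). Convergence rates in the strong law for bounded mixing sequences. *Probab. Theory Related Fields* 74, 255–270.

Breiman, L. (1960). The strong law of large numbers for a class of Markov chains. *Ann. Math. Statist.* 31, 801–803.

Chen, L.-S., Geisser, S. and Geyer, C. J. Monte Carlo minimization for sequential control. Technical report, School of Statistics, University of Minnesota.

Choirat, C., Hess, C. and Seri, R. (2003). A functional version of the Birkhoff ergodic theorem for a normal integrand: a variational approach. *Ann. Probab.* 31, 63–92.

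Corcoran, J. N. and Tweedie, R. L. (2002). Perfect sampling from independent Metropolis–Hastings chains. *J. Statist. Plann. Inference* 104, 297–314.

Duffie, D. and Singleton, K. J. (1993). Simulated moments estimation of Markov models of asset prices. *Econometrica* 61, 929–952.

Feinberg, E. A., Kasyanov, P. O. and Royset, J. O. (2022). Epi-convergence of expectation functions under varying measures and integrands. arXiv:2208.03805.

Hess, C. (1996). Epi-convergence of sequences of normal integrands and strong consistency of the maximum likelihood estimator. *Ann. Statist.* 24, 1298–1315.

Kearns, M., Mansour, Y. and Ng, A. Y. (2000). Approximate planning in large POMDPs via reusable trajectories. *Advances in Neural Information Processing Systems* 12.

Korf, L. A. and Wets, R. J.-B. (2001). Random lsc functions: an ergodic theorem. *Math. Oper. Res.* 26, 421–445.

Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability.* Springer.

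Robinson, S. M. (1996). Analysis of sample-path optimization. *Math. Oper. Res.* 21, 513–528.

Santos, M. S. (2010). Consistency properties of a simulation-based estimator for dynamic processes. *Ann. Appl. Probab.* 20, 196–213.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22, 94–116.
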